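# Convergence of augmented alternating Anderson–Richardson with history resets, without positive definiteness

Claude

*Autonomous unpublished manuscript*

**Summary**

Lupo Pasini proved that the augmented alternating Anderson–Richardson method converges on positive definite linear systems. We remove the definiteness assumption, in exact arithmetic, for a variant that discards its history at prescribed times separated by unbounded gaps. With mixing period $p$ and window $m=2p$, this variant converges for every nonsingular matrix, unless it lands exactly on a residual from which GMRES stagnates for $p$ steps. A safeguard that needs no additional matrix–vector products removes this exception. The proof bounds the progress of $2k$ cycles from below in terms of the progress of $k$ steps of full GMRES, for arbitrary $k$. The constant is very small, but it is explicit and independent of the dimension. For the window $m=p$, the safeguarded variant converges with probability one when the relaxation parameter is suitably randomized. Examples show that the result for $m=2p$ fails if the history is never discarded or if the gaps are bounded.

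**KEYWORDS**

Anderson acceleration, GMRES, indefinite linear system, Richardson iteration, stagnation

## 1 | INTRODUCTION

Iterative solvers for nonsymmetric linear systems have to balance storage against robustness. Full GMRES [1, 2] solves every nonsingular system, but its storage grows at each step. Restarted and truncated minimal residual methods have fixed storage, and they converge when $A$ is positive definite, meaning that $A+A^T$ is positive definite [3]. On other matrices they may stall at a nonzero residual [4]. Conjugate gradients on the normal equations always converge, but they require products with $A^T$.

The alternating Anderson–Richardson method (AAR) of Pratapa, Suryanarayana, and Pask [5, 6] inserts one Anderson mixing [7] after every $p$ Richardson sweeps. Its analysis by Lupo Pasini [8], which extends results for Anderson acceleration [9–11], meets the same trade-off. With unlimited history, AAR reproduces GMRES at the mixing steps in the absence of stagnation, and a stagnation of $p$ steps can stop it permanently [8, Theorems 1 and 2]. With a window of finite length $m$, convergence is proved when $\|I-A\|_2<1$, or, for an augmented method with $m\ge p$, when $A$ is positive definite [8, Theorems 3 and 4]. Remark 3 of that paper suggests that finite windows may inherit the robustness of the full method against stagnation.

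The later finite-window guarantees known to us also restrict the problem. He and Leveque [12] treat noncontractive iterations that are diagonalizable and satisfy a Chebyshev-type condition, and He [13] obtains related bounds for alternating nonlinear GMRES. Feng, Laiu, and Strohmer [14] give a local analysis for nonlinear maps with Lipschitz constant at most one. Lerman and Zhang [15] bound the convergence factor of windowed Anderson acceleration on affine contractions by the numerical radius. Tang et al. [16] recover the full-memory iterates with a truncated Gram–Schmidt variant when $A$ is symmetric.

Here we show that augmented AAR needs no assumption on $A$ other than nonsingularity, after two modifications. First, the history is discarded on a prescribed schedule with unbounded gaps. Second, a safeguard acts when a mixing step makes exactly zero progress, an event that never occurs for almost all problems. For the window $m=2p$ used in the experiments of [8], we prove convergence for every period and every initial guess. One schedule, independent of the problem, gives r-linear convergence. For $m=p$, the smallest window in [8, Theorem 4], we prove almost sure convergence with random relaxation parameters. We do not treat other window lengths, and all results assume exact arithmetic.

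The search spaces themselves are not new. Krylov spaces of several earlier residuals appear in Grcar's operator coefficient methods [17], and earlier corrections are retained in LGMRES [18]. Our safeguard is modeled on Orthodir [19], whose restarted and truncated forms were analyzed on classes of indefinite systems by Chronopoulos and Kincaid [20]. Orthodir reaches high powers of $A$ by multiplying its search directions by $A$. Our main observation is that augmented AAR reaches them implicitly, even when its sweeps always start from the best iterate and that iterate barely moves.

Section 2 fixes the notation for Richardson sweeps and Anderson mixing. Section 3 describes the method, compares it with GMRES, and proves convergence. Section 4 gives examples of failure when the use of the history is changed, and Section 5 contains concluding remarks.

## 2 | RICHARDSON SWEEPS

Consider the system

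$$Ax=b, \tag{1}$$

with $A\in\mathbb R^{n\times n}$ nonsingular. Norms of vectors and matrices are Euclidean, and $\kappa=\|A\|\,\|A^{-1}\|$. We write

$$\mathcal K_k(v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}.$$

A Richardson sweep maps $x$ to $x+\omega(b-Ax)$ and multiplies the residual by $I-\omega A$. We allow any nonzero $\omega$ in any sweep. This covers both the parameter $\omega$ and the weights $\beta_k$ of [8].

A *block* consists of a point, called its seed, and the $p$ points obtained from it by successive sweeps. If the seed has residual $s$, the residuals of the block have the affine hull

$$\{q(A)s:\ \deg q\le p,\ q(0)=1\}=s+A\mathcal K_p(s). \tag{2}$$

### 2.1 | Anderson mixing

An Anderson mixing returns the point of smallest residual norm in the affine hull of the stored points. This point is unique even when the least squares matrix is rank deficient.

The augmentation of [8] splits the step that follows a mixing into the Anderson correction and a Richardson step. Equivalently, the mixed iterate is stored along with the Richardson iterates. We always retain both parts of the split, and we keep $m+1$ columns, that is, $m+2$ points. For $m=2p$, the mixing then uses the two latest blocks. For $m=p$, it uses the latest block and the last point of the preceding one.

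## 3 | AUGMENTED AAR WITH HISTORY RESETS

A *cycle* consists of one mixing and at most $p$ sweeps. Cycles are grouped into *epochs* of prescribed lengths $L_1,L_2,\dots$, and the history is discarded between epochs.

**Algorithm 1** Augmented AAR with history resets

```
Data: x^0, p, m in {p, 2p}, epoch lengths L_1, L_2, ...
Set x = x^0 and compute the main block with seed x
for i = 1, 2, ... do
    Discard the auxiliary block
    repeat L_i times
        Compute x+ by mixing the main block and the auxiliary block, if any
            (for m = p, use only the last point of the auxiliary block)
        if A x+ = b then return x+
        if x+ differs from x then
            Make the main block the auxiliary block
            Set x = x+ and compute a new main block with seed x
        else
            Keep the main block and renew the auxiliary block (safeguard)
        end if
    end repeat
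end for
```

Let $r_j$ be the residual of $x$ at the start of cycle $j=0,1,\dots$, with $r_j=0$ after termination. Let $r_j+d_j$ be the residual of the auxiliary seed, where $d_j=0$ if there is no auxiliary block. By (2),

$$r_{j+1}=r_j-P_{\mathcal W_j}r_j,\qquad
\mathcal W_j=\begin{cases}A\mathcal K_p(r_j)+\mathcal K_{p+1}(d_j),& m=2p,\\ A\mathcal K_p(r_j)+\operatorname{span}\{G_j(A)d_j\},& m=p.\end{cases} \tag{3}$$

Here $P_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$, and $G_j(\lambda)$ is the product of the $p$ factors $1-\omega\lambda$ of the auxiliary block.

If $r_{j+1}\ne r_j$, then $d_{j+1}=r_j-r_{j+1}$. If $r_{j+1}=r_j\neq0$, we say that cycle $j$ *stagnates*. Sweeping again from $x$ would then add nothing, so the safeguard spends the $p$ sweeps on a new auxiliary seed, defined by the following choice of $d_{j+1}$.

- If $d_j=0$, take a nonzero multiple of $Ar_j$.
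- If $d_j\ne0$, take a nonzero vector of $\mathcal W_j$ orthogonal to
$$\mathcal Z_j=\begin{cases}A\mathcal K_p(r_{j-1})+\operatorname{span}\{d_j\},& m=2p,\\ A\mathcal K_p(r_j),& m=p.\end{cases}$$
If no such vector exists, set $d_{j+1}=0$.

A nonzero safeguard vector is scaled to have norm $\|r_j\|$. It is a combination of stored residual differences, and the same combination of iterate differences gives the displacement of the new seed from $x$. The safeguard therefore requires neither a larger window nor additional products with $A$.

Within an epoch, both branches give

$$r_{j+1}\perp\mathcal W_j,\qquad d_{j+1}\in\mathcal W_j,\qquad r_j-r_{j+1}\in\{0,d_{j+1}\}. \tag{4}$$

In the last cycle of an epoch, we use $d_{j+1}$ in the proofs to mean this vector before it is discarded.

### 3.1 | Comparison between GMRES and augmented AAR

We measure the progress of $k$ steps of full GMRES from a residual $r\ne0$ by

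$$\gamma_k(r)=\frac{\|P_{A\mathcal K_k(r)}r\|}{\|r\|}.$$

These steps multiply the squared residual norm by $1-\gamma_k(r)^2$. For a polynomial $f(\lambda)=\sum_i f_i\lambda^i$ and $t\ge1$, we set $|f|_t=\sum_i|f_i|t^i$.

**Lemma 1.** *Let $\|A\|=\|r\|=1$, and let $\rho_i$ be the residual norm of GMRES after $i$ steps from $r$.*

1. *If $\rho_i\ge1/2$, then $|f|_1\le3(3\kappa)^i\|f(A)r\|$ for every real polynomial $f$ of degree at most $i$.*
2. *For every $k\ge1$, we have $\gamma_k(r)\le2(3\kappa)^k\max_{1\le h\le k}|r^TA^hr|$.*

*Proof.* If $\rho_i\ge1/2$ and $\deg f\le i$, the minimization property of GMRES gives $|f(0)|\le2\|f(A)r\|$. Writing $f=f(0)+\lambda g$, we obtain $\|g(A)r\|\le3\kappa\|f(A)r\|$. Repeating this argument yields $|f_h|\le2(3\kappa)^h\|f(A)r\|$. Summation over $h\le i$ proves the first statement.

For the second statement, let $i$ be the largest index in $\{1,\dots,k\}$ with $\rho_{i-1}\ge1/2$. Write $w=P_{A\mathcal K_i(r)}r=Af(A)r$ with $\deg f<i$. The first statement gives $|f|_1\le(3\kappa)^i\|w\|$, so

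$$\|w\|^2=r^Tw\le(3\kappa)^k\|w\|\max_{1\le h\le k}|r^TA^hr|.$$

If $i=k$, then $\|w\|=\gamma_k(r)$. Otherwise $\|w\|^2=1-\rho_i^2>3/4$. In both cases $\gamma_k(r)\le2\|w\|$, which proves the claim. □

The next lemma provides orthogonality relations that hold however small the corrections are.

**Lemma 2.** *Let $m=2p$ and $d_j\ne0$. Then*

$$\mathcal W_j=A\mathcal K_p(r_{j-1})+\mathcal K_{p+1}(d_j),\qquad d_{j+1}\perp\mathcal Z_j.$$

*Proof.* The first relation follows from (3), because $r_{j-1}-r_j$ is a multiple of $d_j$. Together with (4), it gives $\mathcal Z_j\subseteq\mathcal W_{j-1}\cap\mathcal W_j$. Hence $r_j$ and $r_{j+1}$ are both orthogonal to $\mathcal Z_j$, and so is their difference. In a stagnating cycle, $d_{j+1}\perp\mathcal Z_j$ holds by construction. □

We can now compare a fixed window with GMRES of arbitrary length.

**Theorem 1.** *Consider Algorithm 1 with $m=2p$ for a nonsingular matrix $A$, and let $k\ge1$. Suppose that an epoch of length at least $2k$ starts at cycle $j$, with $r_j\ne0$. Then*

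$$\|r_{j+2k}\|^2\le\bigl(1-c_k\,\gamma_k(r_j)^4\bigr)\|r_j\|^2,\qquad c_k=(100\,pk\kappa)^{-8pk}. \tag{5}$$

*Proof.* Renumber the cycles so that the epoch starts at $0$. Scaling does not change the subspaces in (3), so we assume $\|A\|=\|r_0\|=1$. Put $r=r_0$ and $\gamma=\gamma_k(r)$. The residual norms do not increase, so we may assume $\gamma>0$ and $r_{2k}\ne0$. Define

$$L=2k,\qquad \eta=\max_{0\le j\le L}\|r_j-r\|,\qquad \Gamma=3(3\kappa)^p,\qquad \Lambda=(17pk)^{2p},\qquad M=48\kappa\Gamma\Lambda^2.$$

We claim that

$$\eta\ge\gamma^2M^{-k}. \tag{6}$$

This is clear if $\eta>1/(6\Gamma)$, so assume $\eta\le1/(6\Gamma)$. The first cycle is a cycle of GMRES($p$), and $\|r_1\|\ge1/2$. Lemma 1 therefore gives

$$|f|_1\le\Gamma\|f(A)r\|\qquad\text{whenever }\deg f\le p. \tag{7}$$

Since $r_{j+1}\perp\mathcal W_j$, we also have

$$|r^Tw|\le\eta\|w\|,\qquad w\in\mathcal W_j,\quad 0\le j<L. \tag{8}$$

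Set $u_j=d_j/\|d_j\|$ if $d_j\ne0$, and $u_j=0$ otherwise.

*Step 1: the first two cycles.* The vector $d_1$ is nonzero and belongs to $A\mathcal K_p(r)$. Thus $d_1=g(A)r$ with $g(0)=0$ and $1\le\deg g\le p$. The polynomials $\lambda,\dots,\lambda^p$ and $g,\lambda g,\dots,\lambda^pg$ vanish at zero, and every degree from $1$ to $D=p+\deg g$ occurs among them. By Lemma 2,

$$\mathcal W_1=A\mathcal K_D(r),\qquad \mathcal Z_1=A\mathcal K_p(r),\qquad p<D\le2p.$$

By (7), the vectors $r,\dots,A^pr$ are independent. Hence $\mathcal W_1\ne\mathcal Z_1$ and $d_2\ne0$.

Write $u_2=\chi(A)Ar$ with $\deg\chi<D$. Since $u_2\perp A\mathcal K_p(r)$, we have $1=\sum_{i\ge p}\chi_i\,u_2^TA^{i+1}r\le\sum_{i\ge p}|\chi_i|$. Consequently,

$$|\chi|_t\ge t^p\qquad(t\ge1). \tag{9}$$

*Step 2: the later cycles.* Let $J$ be the first index in $\{3,\dots,L\}$ with $d_J=0$, or let $J=L$ if there is none. For $2\le j<J$, Lemma 2 provides polynomials with

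$$u_{j+1}=\varphi_j(A)Ar_{j-1}+\psi_j(A)u_j,\qquad \deg\varphi_j<p,\quad \deg\psi_j\le p. \tag{10}$$

If $u_{j+1}=0$, then $\mathcal W_j=\mathcal Z_j$, so $Au_j\in\mathcal Z_j$. In that case we choose (10) with $\psi_j$ monic of degree one.

Let $B_j=|\psi_j-\psi_j(0)|_1$. We show that

$$B_j\ge1,\qquad |\varphi_j|_1\le2\Gamma B_j. \tag{11}$$

The vector $v=\varphi_j(A)Ar_{j-1}+\psi_j(0)u_j$ belongs to $\mathcal Z_j$ and is therefore orthogonal to $u_{j+1}$. Thus

$$\|v\|^2+\|u_{j+1}\|^2=\|u_{j+1}-v\|^2\le B_j^2.$$

This gives $\|v\|\le B_j$. It also gives $B_j\ge1$ when $u_{j+1}\ne0$, while $B_j=1$ in the remaining case.

Next, $u_j\perp A\mathcal K_p(r_{j-2})$ by Lemma 2. Using $\|r_{j-2}-r\|\le\eta$ and $\|r_{j-1}-r_{j-2}\|\le2\eta$, we find

$$\|\varphi_j(A)Ar\|\le\|\varphi_j(A)Ar_{j-2}+\psi_j(0)u_j\|+\eta|\varphi_j|_1\le B_j+3\eta|\varphi_j|_1.$$

Applying (7) to $\lambda\varphi_j$ and using $3\Gamma\eta\le1/2$ completes the proof of (11).

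*Step 3: a circle that avoids the zeros.* We use an elementary form of the classical minimum modulus argument. Set $T=8\Gamma\Lambda^2\gamma^{-1/k}$. The nonzero polynomials $\chi,\psi_2,\dots,\psi_{J-1}$ have at most $2pk$ complex zeros in total. The open intervals of radius $T/(4pk)$ about the moduli of these zeros cannot cover $[T,2T]$. Fix $t\in[T,2T]$ outside their union.

For each such zero $\xi$ and every complex $z$ with $|z|=t$,

$$t+|\xi|\le2t+\bigl||\xi|-t\bigr|\le17pk\,|z-\xi|.$$

Each of the polynomials has degree at most $2p$, and $|\cdot|_t$ is submultiplicative. Factoring them into linear factors therefore yields

$$|f(z)|\ge|f|_t/\Lambda,\qquad |z|=t,\quad f\in\{\chi,\psi_2,\dots,\psi_{J-1}\}. \tag{12}$$

*Step 4: the generating function of the moments.* For $|z|=t$, define

$$\ell(v)=\sum_{i\ge0}z^{-i}\,r^TA^iv,\qquad F(z)=\ell(Ar)=\sum_{i\ge1}z^{1-i}\,r^TA^ir.$$

Since $t\ge2$, we have $|\ell(v)|\le2\|v\|$. Moreover, $\ell(A^iv)=z^i\ell(v)-\sum_{h<i}z^{i-h}r^TA^hv$. It follows that

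$$|\ell(f(A)v)-f(z)\ell(v)|\le2\eta|f|_t\qquad\text{if } |r^TA^hv|\le\eta \text{ for } 0\le h<\deg f. \tag{13}$$

By (8), this estimate applies to the pairs $(f,v)=(\chi,Ar)$, $(\varphi_j,Ar)$, and $(\psi_j,u_j)$.

Apply $\ell$ to (10). Replacing $r_{j-1}$ by $r$ introduces an error of at most $2\eta|\varphi_j|_1$. Hence

$$|\psi_j(z)|\,|\ell(u_j)|\le|\ell(u_{j+1})|+|\varphi_j|_t\bigl(|F(z)|+4\eta\bigr)+2\eta|\psi_j|_t.$$

By (11), $|\psi_j|_t\ge B_jt\ge t$ and $|\varphi_j|_t\le2\Gamma B_jt^{p-1}$. Dividing by $|\psi_j(z)|$ and using (12), we obtain

$$|\ell(u_j)|\le\frac{\Lambda}{t}|\ell(u_{j+1})|+2\Gamma\Lambda t^{p-2}\bigl(|F(z)|+4\eta\bigr)+2\Lambda\eta.$$

We iterate this inequality for $2\le j<J$. Either $u_J=0$, or $J=L$ and $|\ell(u_J)|\le2$. Since $\Lambda/t\le1/2$,

$$|\ell(u_2)|\le2(\Lambda/t)^{L-2}+4\Gamma\Lambda t^{p-2}\bigl(|F(z)|+4\eta\bigr)+4\Lambda\eta.$$

On the other hand, (9), (12), and (13) give $|F(z)|\le\Lambda t^{-p}|\ell(u_2)|+2\Lambda\eta$. Combining the two estimates,

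$$|F(z)|\le2(\Lambda/t)^{L-1}+\frac{4\Gamma\Lambda^2}{t^2}\bigl(|F(z)|+4\eta\bigr)+\frac{4\Lambda^2}{t}\eta+2\Lambda\eta.$$

Because $t\ge8\Gamma\Lambda^2$, both fractions are at most $1/2$. Absorbing the term in $F(z)$ gives

$$|F(z)|\le4(\Lambda/t)^{2k-1}+5\Lambda\eta,\qquad |z|=t. \tag{14}$$

*Step 5: conclusion.* Cauchy's estimate gives $|r^TA^ir|\le t^{i-1}\max_{|z|=t}|F(z)|$ for $i\ge1$. By Lemma 1 and (14),

$$\gamma\le\frac8\Lambda\left(\frac{3\kappa\Lambda^2}{t}\right)^k+10\Lambda(3\kappa)^kt^{k-1}\eta.$$

The first term is at most $\gamma/2$, because $t\ge T$, $\Gamma\ge3\kappa$, and $\Lambda\ge16$. Since $20\Lambda\le t\le2T$, we conclude that

$$\gamma\le(6\kappa T)^k\eta=M^k\eta/\gamma.$$

This proves (6).

Finally, the Pythagorean theorem and the Cauchy–Schwarz inequality give

$$1-\|r_L\|^2=\sum_{j<L}\|r_j-r_{j+1}\|^2\ge\frac{\eta^2}{2k}\ge\frac{\gamma^4}{2kM^{2k}}.$$

We have $M=48(3\kappa)^{p+1}(17pk)^{4p}\le(80pk\kappa)^{4p}$ and $2k\le2^k$. Hence $2kM^{2k}\le(100pk\kappa)^{8pk}$, which proves (5). □

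*Remark 1.* The index $k$ is unrelated to the storage. For $p=1$, the least squares problems have at most three columns, yet (5) holds for every $k$ permitted by the epoch length. The reason is that two blocks with nearly equal seeds contain the Krylov space of the difference of those seeds, whatever the size of that difference. The principle that little progress forces small corrections is also used in [15] for contractions. The argument above follows the directions of these corrections.

### 3.2 | Convergence analysis

Set $\gamma_k(A)=\inf_{r\ne0}\gamma_k(r)$. This number equals $1$ as soon as $k$ reaches the degree of the minimal polynomial of $A$. A schedule that requires no information on the problem is

$$L_i=2^{a+1},\qquad\text{where } 3^a \text{ is the largest power of } 3 \text{ dividing } i. \tag{15}$$

Its first terms are $2,2,4,2,2,4,2,2,8$.

**Theorem 2.** *Consider the system (1) with any nonsingular $A$ and any initial guess. Let $p\ge1$ and $m=2p$, let the relaxation parameters be nonzero, and let the epoch lengths be finite and unbounded.*

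1. *The mixed iterates of Algorithm 1 converge to the solution of (1).*
2. *With the schedule (15), for all $k\ge1$ and $j\ge0$,*
$$\|r_j\|^2\le\bigl(1-c_k\gamma_k(A)^4\bigr)^{\lfloor j/(18k^2)\rfloor}\|r_0\|^2.$$
*In particular, the convergence is r-linear.*
3. *Suppose that the safeguard is omitted, so that the first branch is always taken. Then either the preceding conclusions hold, or the mixed iterates become constant after finitely many cycles, at a point from which GMRES makes no progress for $p$ steps.*

*Proof.* The norms $\|r_j\|$ do not increase. Infinitely many epochs have length at least $2n$, and $\gamma_n(A)=1$. By Theorem 1, each of them multiplies the squared residual norm by at most $1-c_n$. This proves the first statement.

Under (15), the first $N$ epochs contain at most $\sum_{a\ge0}N3^{-a}2^{a+1}=6N$ cycles. Let $a$ be the smallest integer with $2^a\ge k$, so that $3^a\le3k^2$. Every epoch whose index is divisible by $3^a$ has length at least $2k$. At least $\lfloor j/(18k^2)\rfloor$ such epochs are complete after $j$ cycles, and Theorem 1 gives the second statement.

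If no cycle stagnates, omitting the safeguard changes nothing. Otherwise, the first stagnating cycle has $r_j\perp A\mathcal K_p(r_j)$, so GMRES makes no progress from $r_j$ in $p$ steps. Without the safeguard we then have $d_{j+1}=0$, and every later search space equals $A\mathcal K_p(r_j)$. The mixed iterates are therefore constant. □

*Remark 2.* Each cycle is at least as effective as a cycle of GMRES($p$) from the same residual, so the guarantee of [8, Theorem 4] for positive definite matrices is retained under every schedule. If GMRES($k$) has no stagnation vector, then $\gamma_k(A)>0$, because $\max_{1\le h\le k}|r^TA^hr|$ has a positive minimum on the unit sphere. In that case, epochs of constant length $2k$ suffice. When the relaxation parameters are bounded, the intermediate Richardson iterates converge together with the mixed ones.

The exceptional alternative in the third statement is the counterpart of the permanent stagnation of full AAR in [8, Theorem 2]. It is rare in the following sense.

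**Proposition 1.** *Fix $p$, $m\in\{p,2p\}$, the relaxation parameters, and the schedule, which may consist of one infinite epoch. For every matrix $A_0$ and every initial residual $r_0$, there are at most countably many real $\sigma$ for which a cycle stagnates with $A=A_0+\sigma I$. Consequently, for Lebesgue almost every pair $(A,r_0)$, the safeguard is never used.*

*Proof.* It suffices to consider the recursion (3) without the safeguard. By induction, $r_j$ and $d_j$ agree with rational functions of $\sigma$ outside a finite set. Indeed, choose among the generators of $\mathcal W_j$ a basis over the field $\mathbb R(\sigma)$. It remains a basis for all but finitely many real $\sigma$, and the associated projector is rational.

Thus $r_j^TAr_j$ is rational in $\sigma$. If it vanishes identically, so does $r_j$, because $A$ is positive definite for large $\sigma$. Otherwise it has finitely many zeros. A stagnating cycle requires $r_j\ne0$ and $r_j^TAr_j=0$, so cycle $j$ stagnates for only finitely many $\sigma$. Taking the union over $j$ proves the first claim.

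The exceptional pairs $(A,r_0)$ form a countable union of semialgebraic sets. This set is measurable, and Fubini's theorem gives the second claim. □

### 3.3 | The window $m=p$

For $m=p$, the search space has only one more generator than that of GMRES($p$). The single vector $G_j(A)d_j$ may be orthogonal to $r_j$ although $\mathcal K_{p+1}(d_j)$ is not. Random relaxation parameters overcome this difficulty.

**Theorem 3.** *Consider Algorithm 1 with $m=p$ and finite, unbounded epoch lengths. Fix a set $\Omega$ of $p+1$ distinct nonzero numbers. For each block, draw $\omega$ uniformly and independently from $\Omega$, and use it in all sweeps of that block. Then, for every nonsingular $A$ and every initial guess, the mixed iterates converge to the solution of (1) with probability one. With the schedule (15), $\mathbb E\|r_j\|^2$ tends to zero r-linearly.*

*Proof.* By the Vandermonde determinant, the polynomials $(1-\omega\lambda)^p$, $\omega\in\Omega$, form a basis of the polynomials of degree at most $p$. Call cycle $j$ *favorable* if $d_j=0$, or if the parameter of its auxiliary block maximizes $|r_j^T(I-\omega A)^pd_j|$ over $\Omega$. Since $r_{j+1}\perp G_j(A)d_j$, a favorable cycle satisfies

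$$|r_j^TA^hd_j|\le C\,\|r_j-r_{j+1}\|\,\|d_j\|,\qquad 0\le h\le p, \tag{16}$$

where $C$ depends only on $A$ and $\Omega$.

A main block affects the mixing only through the set (2), which does not depend on its parameter. Moreover, each block is auxiliary in at most one cycle. The parameter in $G_j$ is therefore independent of the preceding search spaces and of $r_j,d_j$. Each cycle is thus favorable with conditional probability at least $1/(p+1)$.

We claim that there is a constant $\theta<1$ with the following property: if the first $n$ cycles of an epoch are favorable, they multiply the residual norm by at most $\theta$.

Suppose not. Then there is a sequence of such runs, each renumbered to start at cycle $0$, with $\|r_0\|=1$ and $\|r_n\|\to1$. By the Pythagorean theorem, $r_j-r_{j+1}\to0$ for $j<n$. Passing to a subsequence, we may assume that:

- all of $r_0,\dots,r_n$ tend to one unit vector $r$;
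- each $G_j$ is the same in all runs;
- for each $j$, either $d_j=0$ in all runs or $d_j/\|d_j\|$ tends to a unit vector $u_j$.

Since $r_1\perp A\mathcal K_p(r_0)$, we have $r\perp A\mathcal K_p(r)$. Let $\nu=\dim\mathcal K_n(r)$. Nonsingularity gives $r\in A\mathcal K_\nu(r)$, so there is a smallest $k\ge1$ with $r^TA^kr\ne0$, and

$$p<k\le\nu\le n.$$

In particular, $Ar,\dots,A^kr$ are independent.

We show by induction on $j=1,\dots,n$ that $d_j\ne0$ and

$$u_j=f_j(A)r,\qquad f_j(0)=0,\qquad j\le\deg f_j<k. \tag{17}$$

For $j=1$, this follows from $0\ne d_1\in A\mathcal K_p(r_0)$ and the independence of $Ar,\dots,A^pr$.

Assume (17) for some $j<n$, and put $e=\deg f_j$. Dividing (16) by $\|d_j\|$ and passing to the limit gives $r^TA^hu_j=0$ for $0\le h\le p$. However, $r^TA^{k-e}u_j$ equals the leading coefficient of $f_j$ times $r^TA^kr$, which is nonzero. Hence $e+p<k$.

It follows that $Ar,\dots,A^pr,G_j(A)u_j$ are independent. Far enough along the sequence, $\mathcal W_j$ therefore has dimension $p+1$, so $d_{j+1}\ne0$. It also follows that

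$$u_{j+1}\in A\mathcal K_p(r)+\operatorname{span}\{G_j(A)u_j\}.$$

If cycle $j$ stagnates, then $d_{j+1}\perp A\mathcal K_p(r_j)$ by construction. Otherwise, (4) and (16) give, for $1\le h\le p$,

$$|d_{j+1}^TA^hr_j|=|r_j^TA^hr_j|=|r_j^TA^h(r_{j-1}-r_j)|\le C\|d_{j+1}\|\,\|r_{j-1}-r_j\|.$$

In either case, the limit satisfies $u_{j+1}\perp A\mathcal K_p(r)$. Its coefficient along $G_j(A)u_j$ is thus nonzero, and (17) holds for $j+1$ with degree $e+p$.

For $j=n$, (17) reads $n\le\deg f_n<k\le n$. This contradiction proves the claim.

Every epoch of length at least $n$ consequently multiplies $\mathbb E\|r_j\|^2$ by at most $1-(p+1)^{-n}(1-\theta^2)$. There are infinitely many such epochs, so the expectation tends to zero. Since $\|r_j\|$ is nonincreasing, it tends to zero almost surely. Under (15), the count of epochs in the proof of Theorem 2 gives the r-linear rate. □

## 4 | EXAMPLES OF FAILURE

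The following examples show that the history must be used, that it must sometimes be kept for long, and, for $m=2p$, that it must sometimes be discarded. The second is an instance of the known stalling of restarted GMRES [4], included with a proof for completeness.

**Theorem 4.** *Let $p\ge1$. In each of the following cases, there is a nonsingular system on which the residuals of Algorithm 1 stay bounded away from zero.*

1. *The epoch lengths are bounded.*
2. *All epochs have length one, so that the method is GMRES($p$). Here failure occurs on a nonempty open set of pairs $(A,r_0)$.*
3. *The window is $m=2p$ and the history is never discarded. Here failure can occur without any stagnating cycle, and for $p=1$ it occurs on a nonempty open set of pairs $(A,r_0)$ with $n=4$.*

*Proof.* 1. Suppose that $L_i\le L$ for all $i$. Let $A$ be the cyclic shift of order $n>pL$, and let $r_0=e_1$. Inductively, every search space lies in $A\mathcal K_{pL}(e_1)$, which is orthogonal to $e_1$. The residual never changes.

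2. Let $S$ be the cyclic shift of order $2p+1$, and put $\Delta_j=r_{j-1}-r_j$. Suppose that $\|A-S\|\le\delta$ and $\|r_i-e_1\|\le\delta$ for $i\le j$, where $\delta$ is small. The vectors $Ar_i,\dots,A^pr_i$ are then nearly orthonormal. Thus $\Delta_j$ is a combination of $Ar_{j-1},\dots,A^pr_{j-1}$ with coefficients $O(\|\Delta_j\|)$. Since $e_1^TS^ie_1=0$ for $1\le i\le2p$,

$$r_j^TA^hr_j=-r_j^TA^h\Delta_j=O(\delta\|\Delta_j\|),\qquad 1\le h\le p.$$

For a sufficiently small fixed $\delta$, this gives $\|\Delta_{j+1}\|\le\|\Delta_j\|/2$. Every pair $(A,r_0)$ close enough to $(S,e_1)$ satisfies $\|r_0-e_1\|+2\|\Delta_1\|\le\delta$. By induction, all its residuals stay within $\delta$ of $e_1$.

3. First let $p=1$. Define the singular $4\times4$ matrix $A_0$ by

$$A_0e_1=e_2,\qquad A_0e_2=e_3,\qquad A_0e_3=e_4,\qquad A_0e_4=-e_3.$$

The kernels of $A_0^T$ and $A_0$ are spanned by $e_1$ and $e_2+e_4$, respectively. Since $(e_2+e_4)^TA_0e_1\ne0$, zero is a simple root of $\varepsilon\mapsto\det(A_0^T-\varepsilon A_0)$. Every $A$ near $A_0$ therefore has a real $\varepsilon$ near zero and a unit vector $r_*$ near $e_1$ such that

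$$A^Tr_*=\varepsilon Ar_*.$$

Since $\varepsilon\ne1$, this also gives $r_*^TAr_*=0$.

Take $A$ nonsingular. With $\hat r_j=r_j/\|r_j\|$ and $u_j=d_j/\|d_j\|$, set

$$w_j=\|\hat r_j-r_*\|,\qquad y_j=|r_*^Tu_j|,\qquad z_j=|(Ar_*)^Tu_j|.$$

Suppose that $\|A-A_0\|$, $\|r_*-e_1\|$, $|\varepsilon|$, $w_j$, $y_j$, and $z_j$ are all at most a small number $\delta$. On $\operatorname{span}\{e_3,e_4\}$, the matrix $A_0$ is a rotation by a right angle. Hence the generators $A\hat r_j,u_j,Au_j$ of $\mathcal W_j$ are within $O(\delta)$ of an orthonormal basis of $e_1^\perp$. Their inner products with $r_*$ have sizes $O(\delta w_j)$, $y_j$, and $O(\delta z_j)$, respectively.

The vector $\hat r_{j+1}$ is the unit normal to the hyperplane $\mathcal W_j$ that lies near $r_*$. By Lemma 2, the unit vector $u_{j+1}\in\mathcal W_j$ is orthogonal to $u_j$, so its coefficient along $u_j$ in the above basis is $O(\delta)$. It is also orthogonal to $A\hat r_{j-1}$. These three facts give, with an absolute constant $C\ge1$,

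$$w_{j+1}\le C(y_j+\delta w_j+\delta z_j),\qquad y_{j+1}\le C\delta(y_j+w_j+z_j),\qquad z_{j+1}\le Cw_{j-1}.$$

Fix $\delta$ small enough for these estimates and for $42C^3\delta\le1$, and put $\tau=\delta/(16C^2)$. The estimates then propagate the bounds

$$y_j\le\tau2^{-j},\qquad w_j\le4C\tau2^{-j},\qquad z_j\le16C^2\tau2^{-j} \tag{18}$$

to all $j\ge2$, provided that they hold for $j=2$ and that the bound on $w_j$ holds for $j=1$.

These initial conditions hold for $(A,r_0)$ near $(A_0,e_1)$. Indeed, as $(A,r_0)$ tends to $(A_0,e_1)$, we have $\mathcal W_0\to\operatorname{span}\{e_2\}$ and $\mathcal W_1=A\mathcal K_2(r_0)\to\operatorname{span}\{e_2,e_3\}$. Thus $r_1,r_2\to e_1$, and $u_2$ approaches $\{\pm e_3\}$.

Since

$$\frac{\|r_{j+1}\|}{\|r_j\|}=\hat r_j^T\hat r_{j+1}\ge1-\tfrac12(w_j+w_{j+1})^2,$$

the bounds (18) show that $\|r_j\|$ has a positive limit. This holds on a nonempty open set of pairs with $A$ nonsingular. By Proposition 1, almost every such pair has no stagnating cycle.

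For general $p$, take one of these pairs without a stagnating cycle. On $(\mathbb R^4)^p$, define

$$\widetilde A(v_1,\dots,v_p)=(Av_p,v_1,\dots,v_{p-1}),\qquad \widetilde r_0=(r_0,0,\dots,0).$$

The matrix $\widetilde A$ is nonsingular. Its powers $1,\dots,p-1$ move the first component to the other components, while its $p$th power acts on the first component as $A$. By induction, each search space for period $p$ is the orthogonal sum of the period-one search space, placed in the first component, and a subspace of the other components. Hence $\widetilde r_j=(r_j,0,\dots,0)$ for all $j$. □

## 5 | CONCLUSIONS AND FUTURE DEVELOPMENTS

With history resets at unbounded gaps and a safeguard for exact stagnation, augmented AAR with $m=2p$ converges in exact arithmetic on every nonsingular system and from every initial guess. This removes the positive definiteness required in [8, Theorem 4] without enlarging the window, adding matrix–vector products, or using $A^T$. It also covers the systems on which full AAR stagnates permanently. The same conclusion holds with probability one for $m=p$ and random relaxation parameters. The third example of Section 4 shows that, for $m=2p$, a sliding window without resets does not have this property.

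The constant in (5) is far too small to predict iteration counts, and we do not claim that it is sharp. The mechanism also relies on differences of nearly equal residuals, so a floating-point version would need a positive threshold in the stagnation test and a separate error analysis. Other open questions are whether randomization can be avoided for $m=p$ and whether Theorem 1 extends to other window lengths.
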